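# Linearly Separable Features for Nonlinear Manifolds: A Sharp Threshold for Polynomial Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Yaras, Wang and Qu showed that one random layer of width polynomial in $r$ makes two $r$-dimensional subspaces linearly separable. They left open the case of nonlinear data $x=\phi(U\alpha)\in\mathbb R^d$. We determine when polynomial width suffices for such data, for Gaussian $U$ and every bounded, piecewise Lipschitz $\phi$ acting entrywise. Let $k$ be the generative exponent of $\phi$, and let $d=r^\gamma$ with $\gamma>1$. If $\gamma>k/2$, one random ReLU layer of polynomial width separates the classes. If $\gamma<k/2$, every data-independent feature map needs $\exp(r^{\Omega(1)})$ features, whatever its depth or activation, although the classes are far apart. For even $k$, the optimal number of features in this regime is $\exp(r^{(k-2\gamma)/(k-2)+o(1)})$, and one random ReLU layer attains it. The lower bound is unconditional and assumes no margin.

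## 1 Introduction

Linear probes show that the early layers of a deep network make entangled classes increasingly linearly separable [2]. One proposed explanation is that data have low intrinsic dimension, so that even an untrained layer of moderate width can separate them. This paper determines how far that explanation reaches when the classes are curved.

**Separation of general sets.** One or two random ReLU layers separate any two bounded sets at positive distance [3, 4]. The general width bounds are exponential in a squared Gaussian width, which is typically of order $r$ for $r$-dimensional data. Liu and Yang [5] obtain polynomial dependence for unions of convex cells, with a prefactor exponential in the number of cells.

**Separation of subspaces.** For two $r$-dimensional subspaces at a fixed angle, Xu et al. [1] prove that $O(r^3\log r)$ random quadratic features suffice in every ambient dimension. They regard subspaces as local models of manifolds. Their first two open problems are to treat samples $x=\phi(U\alpha)$ with nonlinear $\phi$, and to analyze activations such as ReLU.

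### 1.1 Our Contributions

We address the two problems together for Gaussian $U$. The answer depends on one integer, the generative exponent $k$ of $\phi$ [7].

> *A random layer of width polynomial in $r$ separates the manifolds when the ambient dimension is polynomially above $r^{\max\{1,k/2\}}$. When it lies polynomially between $r$ and $r^{k/2}$, no data-independent feature map of polynomial width does.*

For example, take $\phi(z)=z^2e^{-z^2}$ and $d=r^\gamma$. The optimal width is polynomial for $\gamma>2$ and equals $\exp(r^{2-\gamma+o(1)})$ for $1<\gamma<2$.

The main new tool is a positive measure on the manifold that integrates any prescribed bounded function almost exactly as a fixed product measure does. The error is small enough to handle superpolynomially many features at once.

### 1.2 Notation and Paper Organization

**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_q$ for the $L^q$ norm of a random variable. The scalar $z$ is standard normal, and the $\varepsilon_i$ are independent uniform signs. The monic Hermite polynomials are $\mathrm{He}_j$, and $h_j=\mathrm{He}_j/\sqrt{j!}$. All limits are taken as $r\to\infty$. Constants may depend on the fixed parameters $\phi,\theta,\gamma,\kappa$, and $\tilde O$ hides a power of $\log r$.

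**Organization.** Section 2 sets up the problem, Section 3 states the results and sketches the proofs, and Section 4 gives examples. Sections 5 and 6 discuss related work and open questions. Complete proofs are in the appendices.

## 2 Preliminaries

### 2.1 Assumptions on Input Data

**Assumption 1.** Fix $\theta\in(0,\pi/2]$ and let $n=2r$. The matrices $V_1,V_2\in\mathbb R^{n\times r}$ are deterministic, have orthonormal columns, and satisfy $\|V_1^\top V_2\|\le\cos\theta$. The matrix $F\in\mathbb R^{d\times n}$ has iid $\mathcal N(0,1)$ entries and rows $f_i$. With $U_c=FV_c$, the classes are
$$\mathcal M_c=\{\phi(U_c\alpha):\alpha\in\mathbb R^r,\ \|\alpha\|=1\},\qquad c=1,2 .$$

The latent vectors $\beta=V_c\alpha$ lie on a union of two subspaces, as in [1]. The map $\beta\mapsto\phi(F\beta)$ is the generator of the hidden manifold model [6]. We call the classes manifolds even when $\phi$ is not smooth.

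**Assumption 2.** The function $\phi:\mathbb R\to[-1,1]$ is fixed and is not almost everywhere constant. The line splits into finitely many intervals, possibly single points, on each of which $\phi$ is Lipschitz.

**Definition 2.1** (Generative exponent [7])**.** Let $\zeta_j(y)=\mathbb E[h_j(z)\mid\phi(z)=y]$. The generative exponent $k$ is the least $j\ge1$ for which $\zeta_j(\phi(z))$ is not almost surely zero.

The exponent is finite, because $\phi$ has a nonzero Hermite coefficient of positive degree.

### 2.2 Linear Separability of Manifolds via Nonlinear Networks

A map $\Phi:\mathbb R^d\to\mathbb R^D$ *separates* the classes if some affine function is positive on $\Phi(\mathcal M_1)$ and negative on $\Phi(\mathcal M_2)$. The affine function may depend on $F$ in any way.

We call $\Phi$ *oblivious* if it is Borel and is either deterministic or drawn independently of $F$. Every network at a data-independent initialization is oblivious. The simplest example is the *random ReLU layer* $\Phi(x)=\max\{Wx+b,0\}$, where $W\in\mathbb R^{D\times d}$ and $b\in\mathbb R^D$ have iid $\mathcal N(0,1)$ entries.

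**Problem 1.** How wide must a random ReLU layer be to separate $\mathcal M_1$ and $\mathcal M_2$? Can another oblivious map do substantially better?

## 3 Theoretical Results

### 3.1 Main Results: $K=2$ Manifolds

**Theorem 3.1.** *Suppose Assumptions 1 and 2 hold. Fix $\gamma>1$ and put*
$$\kappa_*=\frac{k-2\gamma}{\max\{k-2,\,2\}} .$$

*(a) If $\gamma>k/2$, there is a constant $C$ such that a random ReLU layer of width $D\ge r^C$ separates the classes with probability $1-o(1)$, uniformly over all $d\ge r^\gamma$.*

*(b) If $\gamma<k/2$, $d=\lfloor r^\gamma\rfloor$ and $\kappa<\kappa_*$, then every oblivious map with $D\le\exp(r^\kappa)$ separates the classes with probability $o(1)$.*

*(c) If $k$ is even, $\gamma\le k/2$ and $d=\lfloor r^\gamma\rfloor$, there is a constant $C$ such that a random ReLU layer of width $D\ge\exp(r^{\kappa_*}\log^Cr)$ separates the classes with probability $1-o(1)$.*

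**The role of the ambient dimension.** Above the threshold the width bound does not depend on $d$, as in [1]. Below it, a smaller ambient dimension makes separation harder.

**Depth and activation.** Part (b) applies to random networks of every depth and architecture. By (c), when $k$ is even none of them improves on the exponent of one ReLU layer.

**Geometry of the classes.** In all three cases the classes have diameter at most $2\sqrt d$. They also have distance $\Omega(\sqrt d)$ with high probability and expected Gaussian width $O(\sqrt{rd})$ (Lemma A.2). Bounds on these quantities therefore cannot decide whether polynomial width suffices.

### 3.2 Extensions to $K>2$ Manifolds and Polynomial Generators

**Corollary 3.2.** *Fix $K$, let $n=Kr$, and let $V_1,\dots,V_K$ satisfy the angle condition pairwise. In cases (a) and (c), with probability $1-o(1)$ the layer separates each class from the union of the others. In case (b), with probability $1-o(1)$ the map separates no pair of classes.*

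This follows by a union bound. The proofs of (a) and (c) use only that $n=O(r)$ and that $\|V_1^\top\beta\|\le\cos\theta$ on the negative class.

An entrywise $\phi$ with $k\ge3$ must satisfy special moment conditions. The same obstruction arises for random polynomial manifolds without any such tuning.

**Theorem 3.3.** *Let $k\ge3$, $1<\gamma<k/2$ and $d=\lfloor r^\gamma\rfloor$. Let $U_1,U_2\in\mathbb R^{d\times r^k}$ be independent standard Gaussian matrices. Then the conclusion of Theorem 3.1(b) holds for the two classes $\{U_c\alpha^{\otimes k}:\|\alpha\|=1\}$.*

### 3.3 Proof Sketches

**Lower bound.** Let $\mu$ be the law of a random point on one manifold. Tested against functions of few coordinates, $\mu$ behaves like a fixed product measure $Q$ multiplied by a low-degree function $L\approx1$. The bound on $L-1$ is only polynomially small, which is not enough.

We therefore reweight $\mu$ by $R^2$, where $R$ is a truncated power series for $L^{-1/2}$. The new measure is positive, stays on the manifold, and has stretched-exponentially small low-degree error. High-degree errors are small because the manifold is random and the features are not adapted to it.

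After a change of coordinates due to Forster, both manifolds carry measures under which the features have nearly the same mean and a well-conditioned second moment. This rules out a separating hyperplane.

**Upper bounds.** A random ReLU layer reproduces the sign of a degree-$q$ polynomial at width roughly $(qd)^{O(q)}$. We build separating polynomials as traces of powers of matrices computed from $x$. These matrices come from spectral methods for single-index models and tensor PCA. The difficulty is that they must work at every point of both manifolds. We achieve this by bounding the $O(r)$ largest terms of each sum deterministically and applying concentration to the rest.

## 4 Examples

The table gives the optimal oblivious width for $d=r^\gamma$ and $\gamma>1$.

| $\phi(z)$ | $k$ | Polynomial width | Below the threshold |
|---|---|---|---|
| $\tanh z$, $\operatorname{sign}z$, clipped ReLU | 1 | all $\gamma>1$ | does not occur |
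| $\cos z$, $\min\{\lvert z\rvert,1\}$ | 2 | all $\gamma>1$ | does not occur |
| $\operatorname{sign}(z^3-2z\ln2)$ | 3 | $\gamma>3/2$ | at least $\exp(r^{3/2-\gamma-o(1)})$ |
| $z^2e^{-z^2}$ | 4 | $\gamma>2$ | $\exp(r^{2-\gamma+o(1)})$ |

The last exponent is computed in [7]. Every value of $k$ occurs. Indeed, the Hobby–Rice theorem [22] gives a $\pm1$ step function with at most $k$ sign changes that is orthogonal to all polynomials of degree below $k$ under the Gaussian measure. It correlates with the monic polynomial whose roots are its sign changes, so its exponent is exactly $k$.

## 5 Related Works

**Separation capacity.** The closest results are [1, 3, 4, 5]. The lower bounds in [5] concern Gaussian ReLU networks and are linear in $r$. Realizing a polynomial through Hermite output weights is a known device, also used in [5]. Kiani, Wang and Weber [9] prove hardness of learning on specially constructed manifolds. Our question concerns the existence of a separating hyperplane for random manifolds.

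**Single-index models.** Damian, Pillaud-Vivien, Lee and Bruna [7] identified $r^{k/2}$ as the sample threshold for statistical-query and low-degree algorithms. Our second-moment calculation in Appendix B.2 follows theirs. Theorem 3.1 shows that the same threshold governs a geometric property, with no computational restriction on the choice of classifier.

**Spectral methods.** The matrix in Appendix C.2 is a decoupled form of the U-statistic of [8]. The matrix in Appendix C.4 is a bounded variant of the Kikuchi and bosonic operators of [10, 11]. Here we need estimates that are uniform over all latent vectors. Splitting a Rademacher sum into large and small coefficients is classical; see [21].

**Dimension lower bounds.** Limitations of fixed features are studied in [12, 13]. Our final step is Forster's argument [14], with a passage to a subspace as in [16]. Razborov and Sherstov [17] combined that argument with measures that annihilate low-degree polynomials. In our setting the measure must lie on a thin random set, and the reweighting by a square is designed for this. Other rigorous consequences of low-degree bounds appear in [18].

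## 6 Conclusion

For the nonlinear model proposed in [1], with Gaussian $U$, the threshold for polynomial width is $d=r^{k/2+o(1)}$ when $k\ge3$. When $k\le2$, polynomial width suffices for all $d\ge r^{1+\epsilon}$. For even $k$, we also determined the exponent of the optimal width below the threshold.

**Future work.** For odd $k$ we locate the threshold but do not determine the exponent below it. We have not optimized the constant $C$ in part (a), and our upper bounds require bounded $\phi$ and unit latent vectors. The lower bound concerns perfect separation by oblivious features. It leaves open approximate classification and trained layers.

## References

[1] A. S. Xu, C. Yaras, P. Wang, Q. Qu. Linearly separable features in shallow nonlinear networks: width scales polynomially with intrinsic data dimension. arXiv:2501.02364.

[2] G. Alain, Y. Bengio. Understanding intermediate layers using linear classifier probes. ICLR Workshop, 2017.

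[3] S. Dirksen, M. Genzel, L. Jacques, A. Stollenwerk. The separation capacity of random neural networks. JMLR, 2022.

[4] P. Ghosal, S. Mahankali, Y. Sun. Randomly initialized one-layer neural networks make data linearly separable. arXiv:2205.11716.

[5] Y. Liu, J. Yang. Two-layer random ReLU networks can separate disjoint classes. arXiv:2611.04211.

[6] S. Goldt, M. Mézard, F. Krzakala, L. Zdeborová. Modeling the influence of data structure on learning in neural networks: the hidden manifold model. Phys. Rev. X, 2020.

[7] A. Damian, L. Pillaud-Vivien, J. D. Lee, J. Bruna. Computational-statistical gaps in Gaussian single-index models. arXiv:2403.05529.

[8] A. Damian, J. D. Lee, J. Bruna. The generative leap. arXiv:2506.05500.

[9] B. T. Kiani, J. Wang, M. Weber. Hardness of learning neural networks under the manifold hypothesis. arXiv:2406.01461.

[10] A. S. Wein, A. El Alaoui, C. Moore. The Kikuchi hierarchy and tensor PCA. FOCS, 2019.

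[11] M. B. Hastings. Classical and quantum algorithms for tensor principal component analysis. Quantum, 2020.

[12] G. Yehudai, O. Shamir. On the power and limitations of random features for understanding neural networks. NeurIPS, 2019.

[13] P. Kamath, O. Montasser, N. Srebro. Approximate is good enough: probabilistic variants of dimensional and margin complexity. COLT, 2020.

[14] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. JCSS, 2002.

[15] L. Dümbgen, D. E. Tyler. On the breakdown properties of some multivariate M-functionals. Scand. J. Statist., 2005.

[16] M. Hopkins, D. Kane, S. Lovett, G. Mahajan. Point location and active learning: learning partitions almost optimally. FOCS, 2020.

[17] A. Razborov, A. Sherstov. The sign-rank of AC⁰. SIAM J. Comput., 2010.

[18] J.-T. Hsieh, D. M. Kane, P. K. Kothari, J. Li, S. Mohanty, S. Tiegel. Rigorous implications of the low-degree heuristic. arXiv:2601.05850.

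[19] E. Rio. Moment inequalities for sums of dependent random variables under projective conditions. J. Theoret. Probab., 2009.

[20] J. A. Tropp. The expected norm of a sum of independent random matrices: an elementary approach. High Dimensional Probability VII, 2016.

[21] M. Ledoux, M. Talagrand. *Probability in Banach Spaces.* Springer, 1991.

[22] C. R. Hobby, J. R. Rice. A moment problem in $L_1$ approximation. Proc. AMS, 1965.

[23] S. Janson. *Gaussian Hilbert Spaces.* Cambridge University Press, 1997.

## A Supporting Results

### A.1 Standard Tools

Besides symmetrization and the contraction principles [21], we use the following facts.

**(T1) Hermite calculus** [23]. Let $f$ be a standard Gaussian vector and $H_s(f)$ its Hermite tensor of order $s$. The difference $H_s(f)-f^{\otimes s}$ is a sum of terms of degree below $s$, each containing an identity matrix as a tensor factor. For a unit vector $e$,
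$$\mathbb E[g(f\cdot e)H_s(f)]=\mathbb E[g(z)\mathrm{He}_s(z)]\,e^{\otimes s},\qquad \mathbb E\langle B,H_s(f)\rangle^2\le s!\,\|B\|_F^2,$$
with equality for symmetric $B$. Standard normals $z,z'$ with correlation $t$ satisfy Mehler's formula $\mathbb E\,h_i(z)h_j(z')=t^j\mathbf 1_{i=j}$. A Gaussian polynomial of degree $s$ satisfies $\|P\|_q\le(q-1)^{s/2}\|P\|_2$ for $q\ge2$, and $\|P\|_2\le C^s\|P\|_1$.

**(T2) Convex concentration** [21]. If $g_1,\dots,g_M$ are convex and $L$-Lipschitz, then
$$\mathbb E\max_tg_t(\varepsilon)\le\max_t\mathbb E g_t(\varepsilon)+CL\sqrt{\log2M}.$$

**(T3) Matrix sums** [20]. For fixed symmetric $N\times N$ matrices,
$$\mathbb E\Big\|\sum\varepsilon_iX_i\Big\|\le C\Big(\log(2N)\Big\|\sum X_i^2\Big\|\Big)^{1/2}.$$
For independent positive semidefinite $N\times N$ matrices,
$$\mathbb E\Big\|\sum X_i\Big\|\le2\Big\|\sum\mathbb EX_i\Big\|+C\log(2N)\,\mathbb E\max_i\|X_i\| .$$

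**(T4) Degenerate sums.** Under a product measure, a bounded $g$ has an orthogonal Efron–Stein decomposition $g=\sum_Sg_S$. Here $g_S$ depends only on the coordinates in $S$ and has mean zero in each of them. For $q\ge2$,
$$\|g\|_q^2\le\sum_S(q-1)^{|S|}\|g_S\|_q^2 .$$
This follows by applying Rio's inequality [19] one coordinate at a time: $\|X+Y\|_q^2\le\|X\|_q^2+(q-1)\|Y\|_q^2$ whenever $\mathbb E[Y\mid X]=0$.

**(T5) Radial isotropy** ([15]; [14] for finite sets in general position). Let $X$ be a nonzero random vector in a Euclidean space $E$. Suppose $\mathbb P(X\in E')<\dim E'/\dim E$ for every proper nonzero subspace $E'$. Then there is an invertible $A$ such that $Y=AX/\|AX\|$ satisfies $\mathbb E\,YY^\top=I_E/\dim E$.

### A.2 Uniform Laws of Large Numbers

**Lemma A.1.** *For iid pairs $(\xi_i,Y_i)$, $i\le N$, and a class of functions $g$,*
$$\mathbb E\sup_g\Big|\frac1N\sum_i\xi_ig(Y_i)-\mathbb E\,\xi g(Y)\Big|\le2N^{-3/4}\|\xi\|_4\,\Big\|\sup_g\Big|\sum_i\varepsilon_ig(Y_i)\Big|\Big\|_2 .$$

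*Proof.* Symmetrize, and use the contraction principle conditionally on the sample to extract the factor $\max_i|\xi_i|$. Then apply Cauchy–Schwarz and $\|\max_i|\xi_i|\|_2\le N^{1/4}\|\xi\|_4$. ∎

**Lemma A.2.** *Let $w\in\mathbb R^d$ be independent of $F$, with iid standard normal or uniform sign entries. Then*
$$\mathbb E\sup_{\|\beta\|=1}\big(w\cdot\phi(F\beta)\big)^2\le Crd. \tag{1}$$
*If $d/r\to\infty$, then $\operatorname{dist}(\mathcal M_1,\mathcal M_2)=\Omega(\sqrt d)$ with probability $1-o(1)$.*

*Proof.* Write $\phi$ as a constant, plus a Lipschitz function vanishing at $0$, plus finitely many multiples of indicators of half-lines. The Lipschitz part contributes at most $C\,\mathbb E\|F^\top w\|^2\le Crd$, by contraction. Each indicator contributes at most $Crd$ by Dudley's bound, since halfspaces in $\mathbb R^n$ have VC dimension $n+1$. The constant contributes $O(d)$. This proves (1).

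For latent vectors $\beta,\beta'$ of different classes, Mehler's formula gives
$$\mathbb E\big(\phi(f\cdot\beta)-\phi(f\cdot\beta')\big)^2\ge2(1-\cos\theta)\operatorname{Var}\phi(z).$$
By symmetrization, contraction and (1), the average over the $d$ rows has expected uniform deviation $O(\sqrt{r/d})$ from this mean. Markov's inequality finishes the proof. ∎

### A.3 From Polynomials to ReLU Layers

Put $\bar x=(x,1)/\sqrt{d+1}$, so that $\|\bar x\|\le1$ on $[-1,1]^d$. Let $|P|_1$ be the sum of the absolute values of the coefficients of a polynomial $P$.

**Lemma A.3.** *Fix $\mathcal M_1,\mathcal M_2\subset[-1,1]^d$ and $q\ge1$. Suppose $P(x)=\langle B,\bar x^{\otimes2q}\rangle$ satisfies*
$$P\ge1\text{ on }\mathcal M_1,\qquad P\le-1\text{ on }\mathcal M_2. \tag{2}$$
*Let $w_*^2=\mathbb E\sup_{x\in\mathcal M_1\cup\mathcal M_2}(w\cdot\bar x)^2$ for standard Gaussian $w$. Then a random ReLU layer fails to separate the sets with probability at most $(Cq)^q\|B\|_F\,w_*D^{-1/4}$.*

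*In particular, if any polynomial of degree at most $2q$ satisfies (2), the failure probability is at most $(Cqd)^{q+1}|P|_1D^{-1/4}$.*

*Proof.* Integration by parts gives $a:=\mathbb E[z_+\mathrm{He}_{2q}(z)]=\mathrm{He}_{2q-2}(0)/\sqrt{2\pi}$, so $|a|\ge1/\sqrt{2\pi}$. Set $\xi(w)=\langle B,H_{2q}(w)\rangle/a$. By (T1),
$$\mathbb E[\xi(w)(w\cdot\bar x)_+]=P(x)\|\bar x\|^{1-2q},\qquad\|\xi\|_4\le(Cq)^q\|B\|_F .$$
The first expression also satisfies (2).

Let $w_i$ be the rows of $[W\ b]$, and use output weights $\xi(w_i)/D$. By contraction, $\sup_x|\sum_i\varepsilon_i(w_i\cdot\bar x)_+|$ has $L^2$ norm at most $2\sqrt D\,w_*$. Lemma A.1 bounds the expected uniform error by $4\|\xi\|_4w_*D^{-1/4}$. Separation holds when the error is below $1$, so Markov's inequality applies.

For the last claim, homogenize $P$ using the last coordinate of $\bar x$. Then $\|B\|_F\le(d+1)^q|P|_1$ and $w_*\le\sqrt{d+1}$. ∎

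## B Proofs of Theorems 3.1(b) and 3.3

We treat both theorems together. Let $U\in\mathbb R^{d\times r^p}$ be standard Gaussian, let $\phi$ be any Borel function with generative exponent $k_0$, and put
$$\mathcal M_U=\{\phi(U\alpha^{\otimes p}):\|\alpha\|=1\},\qquad k=pk_0\ge3 .$$
Theorem 3.1(b) has $p=1$. Theorem 3.3 has $\phi(z)=z$ and $k_0=1$.

Fix $1<\gamma<k/2$ and $0<\kappa<\kappa_*$, noting that $\kappa_*<1$. For large $r$, set
$$d=\lfloor r^\gamma\rfloor,\qquad m=\lfloor r^\kappa\rfloor,\qquad\ell=\lfloor m/\log r\rfloor .$$
We write $\nu(h)=\int h\,d\nu$.

**Proposition B.1.** *There are a deterministic probability measure $Q$, an event $\mathcal E$ of probability $1-o(1)$, and, on $\mathcal E$, a finite positive measure $\nu_U$ carried by $\mathcal M_U$, such that every fixed Borel $h$ with $|h|\le1$ satisfies*
$$\mathbb E\big[\mathbf 1_{\mathcal E}\,|\nu_U(h)-Q(h)|\big]\le2e^{-\ell}.$$

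The proof occupies B.1–B.3. Let $\alpha,\alpha'$ be independent uniform unit vectors, and let $\rho=\alpha\cdot\alpha'$. Given $\alpha$ and $\alpha'$, the coordinates of $(U\alpha^{\otimes p},U\alpha'^{\otimes p})$ form independent standard normal pairs with correlation $\rho^p$. We use
$$\|\rho\|_a\le\sqrt{a/r}\quad(a\ge2),\qquad\|(1-|\rho|)^{-1}\|_a\le4\quad(a\in\mathbb N,\ a\le r/2-1). \tag{3}$$
The first bound holds because $\rho\|g\|$ is standard normal for an independent $g\sim\mathcal N(0,I_r)$. The second follows from the Beta integral
$$\mathbb E(1-\rho^2)^{-a}=\prod_{i=1}^a\frac{r-2i}{r-1-2i}\le2^a.$$

### B.1 The Reference Measure

Choose constants $\eta>0$ and $J>k$ so that
$$3\eta+\gamma-\tfrac k2+\kappa\max\{\tfrac k2-1,1\}<0,\qquad d^2(m/r)^{(J-k)/2}\le1. \tag{4}$$
Let $b_j=r^\eta$ for $j<J$ and $b_j=dj$ for $j\ge J$. Define
$$G=\{y:|\zeta_j(y)|\le b_j\text{ for all }j\ge1\},\qquad g_0=\mathbb P(\phi(z)\in G).$$
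By Jensen's inequality, each $\zeta_j(\phi(z))$ has moments of all orders and second moment at most $1$. Markov's inequality gives $g_0\ge1-d^{-2}$, and hence $g_0^{-d}\le2$.

Let $Q$ be the $d$-fold product of the law of $\phi(z)$ conditioned on $G$. Put $\omega(z)=\mathbf 1\{\phi(z)\in G\}/g_0$. For a bounded function $g$ on $G^d$, define
$$\tilde g(\mathbf z)=g(\phi(\mathbf z))\prod_i\omega(z_i),\qquad\mu(g)=\mathbb E_\alpha\,\tilde g(U\alpha^{\otimes p}).$$
Thus $\mu$ is a random positive measure carried by $\mathcal M_U\cap G^d$. Under the Gaussian measure, $\|\tilde g\|_2^2=g_0^{-d}Q(g^2)\le2Q(g^2)$.

Let $g_S$ be an Efron–Stein component under $Q$. The Hermite coefficient of $\widetilde{g_S}$ at a multi-index $\mathbf j$ is $Q(g_S\prod_i\zeta_{j_i}(x_i))$, where $\zeta_0=1$. It vanishes unless $j_i\ge k_0$ for every $i\in S$.

Consequently, for $g^{>m}=\sum_{|S|>m}g_S$, the function $\widetilde{g^{>m}}$ has only Hermite components of degree above $k_0m$. Mehler's formula and (3) give
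$$\mathbb E\,\mu(g^{>m})^2\le2Q(g^2)\,\mathbb E|\rho|^{km}\le2Q(g^2)\,(km/r)^{km/2}. \tag{5}$$

### B.2 The Low-Degree Density

Put $w_j=2(j+1)^2b_j$ and $\xi_j=(\zeta_j-\mathbb E_Q\zeta_j)/w_j$. Then $\sum_{j\ge1}\sup_G|\xi_j|\le1$. For $1\le|S|\le m$ and $\mathbf j\in\{k_0,k_0+1,\dots\}^S$, define, with $\mathbf z=U\alpha^{\otimes p}$,
$$\xi_{S,\mathbf j}(x)=\prod_{i\in S}\xi_{j_i}(x_i),\qquad c_{S,\mathbf j}=\mathbb E_\alpha\Big[\prod_{i\in S}w_{j_i}h_{j_i}(z_i)\prod_{i\notin S}\omega(z_i)\Big],\qquad\sigma_S^2=\sum_{\mathbf j}c_{S,\mathbf j}^2 .$$
Since $0\le\mathbb E\,\omega(z)\omega(z')\le1/g_0$, Mehler's formula gives $\mathbb E\sigma_S^2\le2\,\mathbb E\Psi^{|S|}$, where
$$\Psi=\sum_{j\ge k_0}w_j^2|\rho|^{pj}\le Cr^{2\eta}|\rho|^k+Cd^2|\rho|^J(1-|\rho|)^{-7}.$$
By Cauchy–Schwarz, (3) and (4), we have $\|\Psi\|_s\le Cr^{2\eta}(s/r)^{k/2}$ for $1\le s\le m$.

Let $\mathcal E$ be the event that $\mu(1)\ge1/2$ and
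$$\sum_{|S|=s}\sigma_S^2\le\Big(r^{3\eta}\,\frac ds\,\Big(\frac sr\Big)^{k/2}\Big)^s\qquad(1\le s\le m).$$
The first condition fails with probability at most $2/d$, because $\mathbb E\,\mathbb P_\alpha(\phi(\mathbf z)\notin G^d)\le1/d$. By Markov's inequality and $\binom ds\le(ed/s)^s$, the second fails with probability at most $\sum_{s\ge1}(Cr^{-\eta})^s=o(1)$.

We have $ms^{k/2-2}\le m^{\max\{k/2-1,1\}}$ for $1\le s\le m$. Hence (4) shows that, on $\mathcal E$ and for large $r$,
$$(3m/s)^s\sum_{|S|=s}\sigma_S^2\le200^{-2s}. \tag{6}$$

On $\mathcal E$, define $L_0=1$ and
$$L_s=\frac1{\mu(1)}\sum_{|S|=s}\sum_{\mathbf j}c_{S,\mathbf j}\,\xi_{S,\mathbf j},\qquad L=\sum_{s=0}^mL_s .$$
The inner series converges uniformly on $G^d$ and is bounded by $\sigma_S$. It has mean zero in each coordinate of $S$. Therefore (T4) and (6) give
$$\|L_s\|_{L^{3m/s}(Q)}\le100^{-s}\quad(1\le s\le m),\qquad|c_{S,\mathbf j}|/\mu(1)\le1. \tag{7}$$

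Now fix a bounded $g$. Expand $g_S(\phi(\mathbf z))\prod_{i\in S}\omega(z_i)$ in Hermite polynomials of the coordinates in $S$. Its coefficient at $\mathbf j$ is $Q(g\,\xi_{S,\mathbf j})\prod_{i\in S}w_{j_i}$. Averaging over $\alpha$ is a contraction from Gaussian $L^2$ to $L^2(U)$, so almost surely
$$\mu(g_S)=\sum_{\mathbf j}c_{S,\mathbf j}\,Q(g\,\xi_{S,\mathbf j}).$$
Summing over $S$, we obtain, almost surely on $\mathcal E$,
$$\mu(g)=\mu(1)\,Q(Lg)+\mu(g^{>m}). \tag{8}$$

### B.3 Reweighting by a Square

Define functions $R_a$ by the formal power series
$$\Big(1+\sum_{s=1}^mt^sL_s\Big)^{-1/2}=\sum_{a\ge0}t^aR_a,$$
and set
$$R=\sum_{a=0}^\ell R_a,\qquad\nu_U=\frac{R^2\,\mu}{\mu(1)} .$$
This is a finite positive measure carried by $\mathcal M_U$.

**Low degrees.** For $1\le a\le\ell$,
$$R_a=\sum_{u\ge1}\binom{-1/2}{u}\sum_{\substack{s_1+\dots+s_u=a\\ s_i\ge1}}L_{s_1}\cdots L_{s_u}. \tag{9}$$
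There are $2^{a-1}$ compositions of $a$, and the binomial coefficients have modulus at most $1$. Hölder's inequality and (7) give $\|R_a\|_{L^{3m/a}(Q)}\le50^{-a}$.

In $LR^2=\sum L_sR_aR_{a'}$, the terms with $1\le s+a+a'\le\ell$ cancel by the definition of $R_a$. Every remaining term has $s+a+a'\le3m$, so Hölder's inequality applies again:
$$\|LR^2-1\|_{L^1(Q)}\le\sum_{N>\ell}(N+1)^2\,50^{-N}\le e^{-\ell}. \tag{10}$$

**High degrees.** The function $R^2h$ depends on $U$, so (5) does not apply to it directly. Expanding (9) gives
$$R=\sum_\pi e_\pi(U)\,\xi_\pi .$$
Here $\pi$ ranges over finite sequences of pairs $(S,\mathbf j)$, with nonempty sets of total size at most $\ell$, and $\xi_\pi$ is the product of the corresponding $\xi_{S,\mathbf j}$. The functions $\xi_\pi$ are deterministic. By (7), $|e_\pi|\le1$ on $\mathcal E$. Moreover,
$$\sum_\pi\sup_{G^d}|\xi_\pi|\le\sum_{a=0}^{\ell}(2d)^a\le(3d)^\ell .$$

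Apply (8) to each of the countably many functions $\xi_\pi\xi_{\pi'}h$ and sum. Almost surely on $\mathcal E$,
$$|\nu_U(h)-Q(LR^2h)|\le2\sum_{\pi,\pi'}\big|\mu\big((\xi_\pi\xi_{\pi'}h)^{>m}\big)\big| .$$
By (5), the expectation of the right side is at most
$$3(3d)^{2\ell}(km/r)^{km/4}=\exp\big(O(m)-\Omega(m\log r)\big)\le e^{-\ell}.$$
Together with (10), this proves Proposition B.1. ∎

### B.4 Final Result

Condition on the oblivious map $\Phi$. Put $N=D+1$ and $X(x)=(\Phi(x),1)\in\mathbb R^N$.

Choose a nonzero subspace $E$ of least dimension with $Q(X\in E)\ge\dim E/N$. By minimality, the law of $X$ conditioned on $E$ satisfies the hypothesis of (T5). Let $A$ be the resulting map, and define
$$Y(x)=\frac{AX(x)}{\|AX(x)\|}\ \text{ if }X(x)\in E,\qquad Y(x)=0\ \text{ otherwise}.$$
Then $\|Y\|\le1$ and $Q(YY^\top)\succeq I_E/N$. The function $Y$ does not depend on $U_1$ or $U_2$.

Each $U_c$ is standard Gaussian. Apply Proposition B.1 to every entry of $Y$ and $YY^\top$, and use Markov's inequality. With probability $1-o(1)-O(N^3e^{-\ell})$, both measures $\nu_c=\nu_{U_c}$ satisfy
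$$\|\nu_c(Y)-Q(Y)\|+\|\nu_c(YY^\top)-Q(YY^\top)\|<\frac1{3N}. \tag{11}$$

Suppose (11) holds and $\Phi$ separates the classes. The separating affine function is linear in $X$. Restricting it to $E$ gives $v\in E$ such that $v\cdot Y\ge0$ on $\mathcal M_1$ and $v\cdot Y\le0$ on $\mathcal M_2$, strictly wherever $Y\ne0$.

Since $\nu_1(YY^\top)\ne0$, we have $v\ne0$, and we normalize it to unit length. Then $0\le v\cdot Y\le1$ on $\mathcal M_1$, so
$$\nu_1(v\cdot Y)\ge\nu_1\big((v\cdot Y)^2\big).$$
By (11) with $c=1$, this forces $Q(v\cdot Y)>2/(3N)$. By (11) with $c=2$, we get $\nu_2(v\cdot Y)>0$. This contradicts $v\cdot Y\le0$ on $\mathcal M_2$.

Separation is thus confined to an event of probability $o(1)+O(D^3e^{-\ell})$. If $D\le\exp(r^{\kappa'})$ with $\kappa'<\kappa_*$, choose a positive $\kappa\in(\kappa',\kappa_*)$. This probability is then $o(1)$, which proves both theorems. ∎

## C Proofs of Theorem 3.1(a) and (c)

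### C.1 Common Setup

Put $\tau=(1+\cos^2\theta)/2$.

Polynomials are dense in $L^2$ of the law of the bounded variable $\phi(z)$. Hence there is a polynomial $T$, bounded by $1$ on $[-1,1]$, such that $\chi=T\circ\phi$ satisfies
$$\mathbb E\chi(z)=0,\qquad c_0:=\mathbb E[\chi(z)\mathrm{He}_k(z)]>0 .$$
By the definition of $k$, for unit $\beta$ the variable $\chi(f\cdot\beta)$ is orthogonal to all polynomials in $f$ of degree below $k$. Thus (T1) gives
$$\mathbb E[\chi(f\cdot\beta)f^{\otimes k}]=\mathbb E[\chi(f\cdot\beta)H_{k-1}(f)\otimes f]=c_0\beta^{\otimes k}. \tag{12}$$

Except in the second half of C.3, we assume $r\le d\le r^{O(1)}$. Let $\mathcal R$ be the following event, where $L=C\sqrt{\log r}$:

- every submatrix of $F$ with at most $r$ rows has norm at most $L\sqrt r$;
- $\|V_1^\top f_i\|^2\ge r/2$ for all $i$.

Gaussian concentration and a union bound give $\mathbb P(\mathcal R^c)\le e^{-\Omega(r)}$. Every variable whose mean we bound using $\mathcal R$ has second moment $r^{O(1)}$, so $\mathcal R^c$ contributes negligibly. On $\mathcal R$ we have two further properties.

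**(R1)** For each unit $\psi$, at most $r$ indices satisfy $|f_i\cdot\psi|>L$.

**(R2)** For each constant $C'$, the unit sphere has a subset $\mathcal N$ of size $e^{O(r\log r)}$, depending on $F$, with the following property. For every unit $\beta$, some point of $\mathcal N$ reproduces all the numbers $f_i\cdot\beta$ and $\chi(f_i\cdot\beta)$ to within $r^{-C'}$.

To prove (R2), consider the hyperplanes on which some $f_i\cdot\beta$ equals a breakpoint of $\phi$. They cut $\mathbb R^n$ into at most $(Cd)^n$ faces. Intersect these faces with a partition of the sphere into $e^{O(r\log r)}$ sets of sufficiently small inverse-polynomial diameter, and take one point from each nonempty intersection. We choose $C'$ so that passing to $\mathcal N$ changes each sum below by at most $1$.

### C.2 Uniform Decoding

Take disjoint sets $I_1,I_2\subset[d]$ of size $N=\lfloor d/2\rfloor$. Regard $y_i=H_{k-1}(f_i)$ as a vector, and define
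$$A_t(x)=\frac1{c_0N}\sum_{i\in I_t}T(x_i)\,y_if_i^\top,\qquad M(x)=A_1(x)^\top A_2(x)\in\mathbb R^{n\times n}.$$

**Lemma C.1.** *With $k'=\max\{k,2\}$,*
$$\mathbb E\sup_{\|\beta\|=1}\|M(\phi(F\beta))-\beta\beta^\top\|=\tilde O\big(r^{k'/2}/d+\sqrt{r/d}\big).$$

*Proof.* By (12), $A_t(\phi(F\beta))=\beta^{\otimes(k-1)}\beta^\top+\Delta_t(\beta)$, where $\Delta_t$ is a centered sum. The error consists of two cross terms and $\Delta_1^\top\Delta_2$.

**Cross terms.** By symmetrization, it suffices to bound $1/N$ times the mean of
$$\sup_{\|\beta\|=\|\psi\|=1}\Big|\sum_{i\in I_t}\varepsilon_i\,\chi(f_i\cdot\beta)\,\mathrm{He}_{k-1}(f_i\cdot\beta)\,(f_i\cdot\psi)\Big| .$$
Fix $F\in\mathcal R$ and restrict to $\beta,\psi\in\mathcal N$. At most $2r$ indices have $|f_i\cdot\beta|>L$ or $|f_i\cdot\psi|>L$. By the submatrix bound, these indices contribute at most
$$C\sum_i\big(1+|f_i\cdot\beta|^{k'}+|f_i\cdot\psi|^{k'}\big)=\tilde O(r^{k'/2}).$$
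All other coefficients are $\tilde O(1)$. By (T2), they contribute $\tilde O(\sqrt{rN})$ in expectation.

**Quadratic term.** Let $\Gamma=(y_i\cdot y_j)_{i\in I_1,j\in I_2}$. Symmetrizing over $I_1$ and then over $I_2$ gives
$$\mathbb E\sup_\beta\|\Delta_1^\top\Delta_2\|\le\frac C{N^2}\,\mathbb E\sup_{g,g'}\big|(\varepsilon\circ g)^\top\Gamma(\varepsilon'\circ g')\big| . \tag{13}$$
Here $\circ$ is the entrywise product, $g$ ranges over the vectors $(\chi(f_i\cdot\beta)\,f_i\cdot\psi)_{i\in I_1}$, and $g'$ ranges over their analogues on $I_2$.

Fix $F\in\mathcal R$. By (R1) and (R2), each $g$ splits as $g_0+g_1$ with $\|g_1\|=\tilde O(\sqrt r)$. The vector $g_0$ has entries bounded by $L$ and belongs to a set of size $e^{\tilde O(r)}$ determined by $F$. Split $g'$ in the same way.

The pair $(g_1,g_1')$ contributes $\tilde O(r)\|\Gamma\|$. Next, (T2) shows that $Z=\max_{g_0'}\|\Gamma(\varepsilon'\circ g_0')\|$ has mean $\tilde O(\|\Gamma\|_F+\sqrt r\|\Gamma\|)$. The pair $(g_1,g_0')$ contributes $\tilde O(\sqrt r)Z$ by Cauchy–Schwarz. The pair $(g_0,g_0')$ contributes the same in expectation, by (T2) conditionally on $\varepsilon'$. The pair $(g_0,g_1')$ is symmetric to $(g_1,g_0')$.

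Given $F$, the supremum in (13) therefore has mean
$$\tilde O\big(\sqrt r\,\|\Gamma\|_F+r\|\Gamma\|\big).$$

It remains to bound $\Gamma$. By (T1), $\mathbb E\,y_iy_i^\top\preceq CI$, so $\mathbb E\|\Gamma\|_F^2\le CN^2r^{k-1}$. Let $Y_1$ have rows $y_i$, $i\in I_1$. Apply (T3) twice, using the moment bounds in (T1) to control the maxima:
$$\mathbb E\|Y_1\|^2=\tilde O(N+r^{k-1}),\qquad\mathbb E\big[\|\Gamma\|^2\mid Y_1\big]\le CN\|Y_1\|^2+\tilde O(\|Y_1\|_F^2).$$
Thus $\mathbb E\|\Gamma\|^2=\tilde O(N^2+Nr^{k-1})$. Since $r=O(N)$, the right side of (13) is $\tilde O(r^{k'/2}/d)$. ∎

### C.3 Polynomial Width

Fix $s\ge1$ with $a_s=\mathbb E[\phi(z)\mathrm{He}_s(z)]\ne0$.

**The case $r^\gamma\le d\le r^{4s+3}$.** Since $\gamma>k'/2$, Lemma C.1 gives a constant $\eta>0$ such that, with probability $1-o(1)$,
$$\|M(\phi(F\beta))-\beta\beta^\top\|\le r^{-\eta}\quad\text{for all unit }\beta.$$
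Fix an integer $q>1/\eta$ and expand $M^q$ around $\beta\beta^\top$. Every term containing a factor $\beta\beta^\top$ has rank at most one. The nuclear norm of $M^q-\beta\beta^\top$ is therefore at most $2^qr^{-\eta}+nr^{-q\eta}=o(1)$.

It follows that
$$P(x)=\frac4{\sin^2\theta}\Big(\operatorname{Tr}\big(V_1^\top M(x)^qV_1\big)-\tau\Big)$$
satisfies (2). Its degree is constant, and $|P|_1\le r^{O(1)}$ on $\mathcal R$. Lemma A.3 gives the claim.

**The case $d>r^{4s+3}$.** Define the linear map $Ax=(a_sd)^{-1}\sum_ix_iH_s(f_i)$. By (T1), $A\phi(F\beta)$ has mean $\beta^{\otimes s}$. Applying Lemma A.1 and (1) to each of the $n^s$ entries gives
$$\mathbb E\sup_\beta\|A\phi(F\beta)-\beta^{\otimes s}\|\le Cr^{s+1/2}d^{-1/4}=o(1).$$
Hence, with probability $1-o(1)$, the quadratic form
$$P(x)=\frac4{\sin^2\theta}\Big(\|(V_1^\top)^{\otimes s}Ax\|^2-\tau\|Ax\|^2\Big)$$
satisfies (2).

As a form in $\bar x$, it has $\mathbb E\|B\|_F\le Cd\,\mathbb E\|A\|_F^2\le Cr^s$. Also, $\mathbb Ew_*^2\le Cr$ by (1). Thus $\|B\|_Fw_*\le r^{s+1}$ with probability $1-o(1)$. By Lemma A.3, $D\ge r^{4s+5}$ suffices for all such $d$. This proves (a). ∎

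### C.4 The Optimal Exponent for Even $k$

Write $k=2j$, where $j\ge2$. For a large constant $C_*$, put
$$\ell=\lceil r^{\kappa_*}\log^{C_*}r\rceil,\qquad\lambda=\binom\ell jr^{-j}.$$
Since $\kappa_*=(j-\gamma)/(j-1)<1$, we have
$$\ell=o(r),\qquad d\lambda/\ell=\Omega(\log^{C_*}r). \tag{14}$$

**The operators.** Let $\mathcal H\subset(\mathbb R^r)^{\otimes\ell}$ be the space of symmetric traceless tensors, so that $\dim\mathcal H\le r^\ell$. For $u\in\mathbb R^r$, let $N_t(u)$ be the sum, over all sets of $t$ tensor slots, of the operator that acts as $uu^\top$ on those slots and as the identity elsewhere.

For a unit vector $e$, the operator $N_1(e)$ has spectrum in $\{0,\dots,\ell\}$, and $N_t(e)=\binom{N_1(e)}t$. Let $\Pi(e)$ be its spectral projection onto the eigenvalues at least $j$. Comparing eigenvalues gives
$$\Pi(e)\preceq N_1(e),\qquad0\preceq N_j(e)-\Pi(e)\preceq(j+1)N_{j+1}(e). \tag{15}$$

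Put $u_i=V_1^\top f_i$ and $\hat u_i=u_i/\|u_i\|$. Let $\Lambda_i$ be the compression of $\Pi(\hat u_i)$ to $\mathcal H$, so that $0\preceq\Lambda_i\preceq I$. We study
$$\mathcal A(x)=\sum_iT(x_i)\Lambda_i .$$

**The mean.** Let $\psi\in\mathcal H$ be a unit tensor, and let brackets denote contraction. Tracelessness gives $\psi[u^{\otimes t}]=\psi[H_t(u)]$. By (T1) and the independence of $\|u\|$ and $\hat u$,
$$\mathbb E\langle\psi,N_t(\hat u)\psi\rangle=\frac{t!\binom\ell t}{\mathbb E\|u\|^{2t}}\le(\ell/r)^t. \tag{16}$$
In particular, $\|\mathbb E\Lambda_i\|=O(\lambda)$.

By (15) and (16), replacing $\Pi(\hat u)$ by $N_j(\hat u)$ changes $\mathbb E[\chi(f\cdot\beta)\Lambda]$ by $O((\ell/r)^{j+1})=o(\lambda)$ in norm. Replacing $N_j(\hat u)$ by $r^{-j}N_j(u)$ costs another $o(\lambda)$, because $\mathbb E|1-\|u\|^k/r^j|\to0$. Then (12) gives, uniformly in $\beta$ and $\psi$,
$$\langle\psi,\mathbb E[\chi(f\cdot\beta)\Lambda]\psi\rangle=c_0\lambda\,\|\psi[a^{\otimes j}]\|_F^2+o(\lambda),\qquad a=V_1^\top\beta . \tag{17}$$

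On the second class, $\|\psi[a^{\otimes j}]\|_F^2\le\|a\|^k\le\cos^2\theta$.

On the first class, $\|a\|=1$. Let $g,g'$ be independent uniform unit vectors in $a^\perp$, and set $Z_\ell=\mathbb E(a+\mathrm ig)^{\otimes\ell}$. This tensor is real, symmetric and traceless. It satisfies
$$Z_\ell[a^{\otimes j}]=Z_{\ell-j},\qquad\|Z_\ell\|_F^2=\mathbb E(1+g\cdot g')^\ell.$$
Since $(1+g\cdot g')/2$ has law $\mathrm{Beta}(\frac{r-2}2,\frac{r-2}2)$,
$$\frac{\|Z_{t+1}\|_F^2}{\|Z_t\|_F^2}=\frac{r-2+2t}{r-2+t}=1+o(1)\qquad(t\le\ell).$$
Taking $\psi=Z_\ell/\|Z_\ell\|_F$ gives $\|\psi[a^{\otimes j}]\|_F^2=1-o(1)$.

Thus $\|\mathbb E\mathcal A(\phi(F\beta))\|/(c_0d\lambda)$ is at least $1-o(1)$ on the first class and at most $\cos^2\theta+o(1)$ on the second.

**Uniform concentration.** Let $\Sigma=\|\sum_i\Lambda_i\|$. By (T3), $\mathbb E\Sigma\le C(d\lambda+\ell\log r)$.

Fix $F\in\mathcal R$. For every index set $I$ with $|I|\le r$, (15) gives
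$$\Big\|\sum_{i\in I}\Lambda_i\Big\|\le\ell\,\Big\|\sum_{i\in I}\hat u_i\hat u_i^\top\Big\|=\tilde O(\ell).$$
For a unit $\psi\in\mathcal H$, form the nonnegative vector $(\langle\psi,\Lambda_i\psi\rangle)_{i\le d}$. Let $v(\psi)$ be this vector with its $r$ largest entries set to zero. The deleted entries sum to $\tilde O(\ell)$, so every remaining entry is $\tilde O(\ell/r)$. Hence $\|v(\psi)\|^2=\tilde O(\ell\Sigma/r)$.

For $\beta\in\mathcal N$, consider
$$g_\beta(\varepsilon)=\sup_\psi\Big|\sum_i\varepsilon_i\,\chi(f_i\cdot\beta)\,v_i(\psi)\Big| .$$
This function is convex and $\tilde O(\sqrt{\ell\Sigma/r})$-Lipschitz. It is within $\tilde O(\ell)$ of $\|\sum_i\varepsilon_i\chi(f_i\cdot\beta)\Lambda_i\|$. That norm has mean $\tilde O(\sqrt{\ell\Sigma})$, by (T3) and $\Lambda_i^2\preceq\Lambda_i$.

Since $\log|\mathcal N|=\tilde O(r)$, symmetrization and (T2) give
$$\mathbb E\sup_{\|\beta\|=1}\big\|\mathcal A(\phi(F\beta))-\mathbb E\mathcal A(\phi(F\beta))\big\|=\tilde O\big(\ell+\sqrt{\ell d\lambda}\big).$$
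The hidden power of $\log r$ does not depend on $C_*$. By (14), the right side is $o(d\lambda)$ once $C_*$ is large.

**The separating polynomial.** Put $\bar{\mathcal A}=\mathcal A/(\tau c_0d\lambda)$. There is a constant $\delta>0$ such that, with probability $1-o(1)$,
$$\|\bar{\mathcal A}\|\ge1+\delta\ \text{ on }\mathcal M_1,\qquad\|\bar{\mathcal A}\|\le1-\delta\ \text{ on }\mathcal M_2.$$
Since $\dim\mathcal H\le r^\ell$, the polynomial
$$P(x)=\operatorname{Tr}\bar{\mathcal A}(x)^{2q}-2,\qquad q=\lceil C\ell\log r\rceil,$$
satisfies (2) for a large constant $C$. Its degree is $\tilde O(\ell)$, and $|P|_1\le2+r^\ell(C/\lambda)^{2q}=e^{\tilde O(\ell)}$.

By Lemma A.3, width $e^{\tilde O(\ell)}=\exp(r^{\kappa_*}\log^{O(1)}r)$ suffices. This proves (c). ∎
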